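# Heavy Tails, Hidden Spikes, and the Query Complexity of Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Brownian prior, noise-free Bayesian optimization converges faster than any power of the number $n$ of evaluations. The analysis depends on continuity of the sample paths, and optimal rates have not been known for heavy-tailed priors with jumps. We determine them for the $\alpha$-stable random field on $[0,1]^d$, for every $\alpha\in(0,2)$ and every fixed $d$. This field is the infinite-width limit of a threshold network with heavy-tailed weights, and for $d=1$ it is stable Lévy motion. We prove that the optimal expected simple regret, truncated at one, is $n^{-(d+1/\alpha)+o(1)}$. The rate is therefore only polynomial, but its exponent *improves* with the dimension and with heavier tails. For $d=1$ we also determine, up to constants, the expected number of evaluations needed for accuracy $\varepsilon$ and confidence $1-\delta$. It is $L(L/\delta)^{\alpha/(1+\alpha)}$, where $L=\log(1/\varepsilon)$.

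## 1 Introduction

Noise-free Bayesian optimization is the problem of approximating

$$M:=\sup_{x\in\mathcal X}f(x),\qquad \mathcal X=[0,1]^d,\tag{1}$$

where $f$ is drawn from a known prior and is accessible only through evaluations. An algorithm selects its queries by a recursion

$$x_{k+1}=\mathcal A_k\big(x_1,f(x_1),\dots,x_k,f(x_k)\big)\tag{2}$$

and finally returns a point $\hat x\in\mathcal X$. Its *simple regret* is $M-f(\hat x)$.

The classical prior is Brownian motion [Kus64], for which adaptivity is very powerful. The best non-adaptive design has expected regret of order $n^{-1/2}$ [Rit90]. Calvin, Hefter and Herzwurm [CHH17] gave an adaptive method that converges faster than every polynomial. Grill, Valko and Munos [GVM18] reached accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations.

Brownian motion is also the infinite-width limit of a network of threshold units with finite-variance weights. Neal [Nea96] observed that weights of infinite variance lead instead to an $\alpha$-stable limit, in which individual units remain visible. These priors have since been developed as models for functions with discontinuities [DL05, LB24].

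Much less is known about optimizing them. For stable Lévy motion, the error of a uniform grid is of order $n^{-1/\alpha}$ [Iva18]. The supremum can be *simulated* at a geometric rate [GMU22], but that method generates its own randomness and does not search a given path. Starr and Wu [SW24] studied search procedures for the Cauchy process. To our knowledge, the optimal adaptive complexity has not been determined for any $\alpha<2$, even in one dimension. The difficulty is that an upward jump followed by a downward jump can hide between any two queries.

We settle this question. Our contributions are the following.

**(i)** We show that the near-optimal points of the stable field can be covered by very few cubes at every scale, in every ambient dimension (Proposition 1).

**(ii)** We prove upper and lower bounds on the regret with the same exponent $d+1/\alpha$ (Theorem 1).

**(iii)** For stable Lévy motion, we find the joint dependence of the complexity on accuracy and confidence, up to constants (Theorem 2).

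Our algorithms follow the branch-and-bound scheme of optimistic optimization [Mun11, GVM18]. Locating threshold units by bisection along lines goes back to Baum [Bau91]. Here there are infinitely many units, and we must find the sharp probability that they mask one another.

## 2 Technical Background

We write $\lesssim$ and $\asymp$ for bounds up to constants. These may depend on $d$, $\alpha$ and other parameters declared fixed. The oscillation of a function is $\operatorname{osc}g=\sup g-\inf g$.

**Stable Lévy motion.** For $\alpha\in(0,2)$, symmetric $\alpha$-stable Lévy motion is the symmetric pure-jump Lévy process with Lévy measure $|a|^{-1-\alpha}\,da$. Its density at time $h$ satisfies [BG60]

$$p_h(x)\asymp \frac{h}{(h^{1/\alpha}+|x|)^{1+\alpha}}.\tag{3}$$

**Infinitely wide networks.** A *neuron* is a pair $(a,H)$ consisting of a weight $a\neq0$ and a half-space $H=\{x:w\cdot x\ge b\}$, with $|w|=1$. It *cuts* a set if $\partial H$ meets that set. Let $\mu\propto dw\,db$ be the invariant measure on half-spaces, normalized so that those cutting a segment have measure equal to its length. Let $\Pi$ be a Poisson process of neurons with intensity $\Lambda=|a|^{-1-\alpha}da\,\mu(dH)$, and set

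$$f(x)=\sum_{(a,H)\in\Pi}a\,\big(\mathbf 1_H(x)-\mathbf 1_H(0)\big).\tag{4}$$

The sum is taken in dyadic blocks of decreasing $|a|$. It converges uniformly on bounded sets by Lemma S1.

This is the Lévy–Chentsov field [ST94, Ch. 8]. On a bounded set it is, up to an additive constant, Neal's limit for uniform directions and biases. Along every line, its increments are those of stable Lévy motion.

We use two properties of $\Lambda$ throughout. First, the number of neurons with $|a|>y$ that cut a convex set $B$ is Poisson with mean $\lesssim y^{-\alpha}\operatorname{diam}B$. Second, $\Pi$ is invariant under translations, and under scaling lengths by $h$ and weights by $h^{1/\alpha}$.

## 3 Near-Optimal Sets and Query Complexity

**Mathematical setup.** We work under two assumptions.

**H1.** The objective is the field (4), with $\alpha$ and $d$ known.

**H2.** The algorithm receives exact values of $f$ at adaptively chosen points of $\mathbb R^d$ and returns $\hat x\in\mathcal X$. It may use randomness independent of $f$.

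**Covering the near-optimal set.** The typical oscillation of $f$ on a cube of side $h$ is $h^{1/\alpha}$. The cost of branch-and-bound depends on how many cubes remain competitive at that resolution.

**Definition 1.** A closed dyadic cube $Q\subset\mathcal X$ of side $h$ is *$\lambda$-near-optimal* if $\sup_Qf\ge M-\lambda h^{1/\alpha}$. We denote the number of such cubes by $N(h,\lambda)$.

**Proposition 1.** *Assume H1. For every integer $k\ge1$ there is $C_k$ such that, for all dyadic $h\le1$ and all $\lambda\ge1$,*

$$\mathbb E\,N(h,\lambda)^k\le C_k\,\lambda^{\alpha dk}\log^{C_k}(e/h).$$

Thus only polylogarithmically many of the $h^{-d}$ cubes matter. In the terminology of [Mun11], the near-optimality dimension is zero. All proofs are in the supplementary document.

**The optimal rate in every dimension.** Put $\kappa:=d+1/\alpha$.

**Theorem 1.** *Assume H1 and H2, and let $n\ge2$.*

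*(a) For every fixed $p,\eta_0>0$, there is a deterministic algorithm with at most $n$ queries such that*

$$\mathbb P\big(M-f(\hat x)>n^{-p}\big)\lesssim n^{-\kappa+\eta_0}.$$

*Its queries lie within distance $o(1)$ of $\mathcal X$, and inside $\mathcal X$ when $d=1$.*

*(b) Every algorithm with at most $n$ queries satisfies*

$$\mathbb P\big(M-f(\hat x)\ge1\big)\gtrsim(n\log n)^{-\kappa}.$$

*Consequently, the infimum of $\mathbb E\min\{1,M-f(\hat x)\}$ over all such algorithms is $n^{-(d+1/\alpha)+o(1)}$.*

We truncate the regret because $M$ has infinite mean when $\alpha\le1$.

The exponent has a geometric explanation. Two large neurons of opposite signs create a thin spike when their hyperplanes are within $1/n$ of each other. A hyperplane has $d$ parameters, so this has probability about $n^{-d}$. Bisection still finds the pair, unless its net weight is too small to rank among the $n$ largest jumps. That requires cancellation to within $n^{-1/\alpha}$. Part (b) shows that such spikes defeat every algorithm, and part (a) shows that no other obstruction changes the exponent.

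**Accuracy and confidence for Lévy motion.** For $d=1$, let $n^*(\varepsilon,\delta)$ be the infimum of the expected number of queries over algorithms satisfying $\mathbb P(M-f(\hat x)>\varepsilon)\le\delta$. The algorithm may decide when to stop.

**Theorem 2.** *Assume H1 and H2 with $d=1$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$,*

$$n^*(\varepsilon,\delta)\asymp L\,(L/\delta)^{\alpha/(1+\alpha)},\qquad L=\log(1/\varepsilon).$$

The upper bound is attained by bisecting every interval whose posterior probability of improvement exceeds a fixed threshold.

**Example 1.** For the Cauchy process ($\alpha=1$), the complexity is $\Theta\big(\log^{3/2}(1/\varepsilon)/\sqrt\delta\big)$, and the optimal truncated regret is $n^{-2+o(1)}$. Accuracy has polylogarithmic cost, as it does for Brownian motion, but confidence has polynomial cost.

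## 4 Conclusion

We determined the optimal regret exponent for stable network priors in every fixed dimension, and the exact order of the query complexity for stable Lévy motion. Both are governed by nearly cancelling pairs of jumps.

Theorem 1 leaves a factor $n^{o(1)}$ open, and its constants depend on $d$. For $d\ge2$, its algorithm also queries slightly outside the cube. Noisy evaluations and continuous activations are not treated.

## Broader Impact

This work is theoretical. It suggests caution in applying stopping rules calibrated on Gaussian priors to discontinuous objectives, for which high confidence can be far more expensive.

---

# Supplementary Document

## S1 Additional Technical Background

### S1.1 Poisson processes

The *Mecke formula* [LP17, Ch. 4] states that, for measurable $F\ge0$,

$$\mathbb E\sum_{\xi_1,\dots,\xi_k\in\Pi\text{ distinct}}F\big(\xi,\Pi\setminus\{\xi_1,\dots,\xi_k\}\big)=\int\mathbb E\,F(\xi,\Pi)\,\Lambda^k(d\xi).$$

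**Lemma S1.** *Let $B$ be convex with $\operatorname{diam}B\le2d^{3/2}y^\alpha$. Let $g$ be the part of (4) formed by the neurons with $|a|\le y$ that cut $B$. Its series converges uniformly on $\mathbb R^d$ almost surely, and $\mathbb P(\operatorname{osc}_{\mathbb R^d}g>ty)\lesssim e^{-ct}$.*

*Proof.* Let $t\ge1$. For $l\ge0$, let $N_l$ count the neurons of $g$ with $2^{-l-1}y<|a|\le2^{-l}y$. It is Poisson with mean $\lesssim2^{l\alpha}$, so $N_l\lesssim2^{l\alpha}t$ except with probability $e^{-t-l}$.

Given the half-spaces and the magnitudes of the weights, the signs are independent and uniform. The half-spaces produce $\lesssim(N_l+1)^d$ membership patterns. By Hoeffding's inequality and a union bound, this block has oscillation $\lesssim y\,2^{-l(1-\alpha/2)}\sqrt{t(t+l)}$, except with further probability $2e^{-t-l}$. Since $\alpha<2$, these bounds sum to $O(ty)$. ∎

### S1.2 Stable bridges and fluctuations

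Let $d=1$. Given finitely many adaptively chosen values, including those at $0$ and $1$, the pieces of $f$ between consecutive queries are independent bridges. This follows from the Markov property by induction on the queries.

Consider a bridge of length $h$ whose endpoint values differ by $Y\ge0$. Let $q(h,Y,D)$ be the probability that it exceeds its higher endpoint by more than $D\ge0$.

**Lemma S2.** *With $\bar D=1+Dh^{-1/\alpha}$ and $\bar Y=1+Yh^{-1/\alpha}$,*

$$q(h,Y,D)\asymp\bar D^{-\alpha}\Big(\frac{\bar Y}{\bar D+\bar Y}\Big)^{1+\alpha}.$$

*In particular, $q\gtrsim\bar D^{-1-2\alpha}$.*

*Proof.* By scaling and time reversal, take a bridge of length $1$ from $0$ to $-Y$. Its midpoint has density $p_{1/2}(z)p_{1/2}(z+Y)/p_1(Y)$. Integrating over $[\bar D,2\bar D]$ and using (3) gives the lower bound.

The upper bound is trivial for $D\le1$. Otherwise, let $T$ be the first passage time above $D$. On $\{T<1\}$, the bridge stopped at $T$ has density $p_{1-T}(Y+f(T))/p_1(Y)$ with respect to the free process [FPY93]. By (3), this is $\lesssim(\bar Y/(D+Y))^{1+\alpha}$. For the free process, Lévy's inequality gives $\mathbb P(T<1)\lesssim D^{-\alpha}$. ∎

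The next estimate is classical, and we include its derivation.

**Lemma S3.** *For $x\ge0$ and integers $n\ge0$,*

$$\mathbb P\Big(\max_{i=0,\dots,n}f(i)\le x\Big)\lesssim(1+x)^{\alpha/2}(n+1)^{-1/2}.$$

*Proof.* Let $(T_k,Z_k)$ be the increments of the ascending ladder times and heights of the walk $f(i)$. The Sparre Andersen and Spitzer identities [Fel71, Chs. XII, XVIII] give $\mathbb P(T_1>n)\lesssim(n+1)^{-1/2}$ and

$$1-\mathbb Ee^{-\theta Z_1}=\exp\Big(-\sum_{i\ge1}\tfrac1i\,\mathbb E\big[e^{-\theta f(i)};f(i)>0\big]\Big).$$

Each expectation in the sum is at most $\min\{1/2,\,C/(\theta i^{1/\alpha})\}$. So the right side is $\gtrsim\theta^{\alpha/2}$ for $\theta\le1$.

Let $\nu$ be the first $k$ with $Z_1+\dots+Z_k>x$. Taking $\theta=1/(1+x)$ gives $\mathbb E\nu\le e/(1-\mathbb Ee^{-\theta Z_1})\lesssim(1+x)^{\alpha/2}$. The event in the lemma implies $\sum_{k\le\nu}\min(T_k,n+1)\ge n+1$. Markov's inequality and Wald's identity finish the proof. ∎

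Finally, let $\tau\in(0,1)$ be the almost surely unique location of the supremum on $[0,1]$. Ivanovs [Iva18] shows that $\big(h^{-1/\alpha}(f(\tau+ht)-M)\big)_t$ converges in law, as $h\downarrow0$, to a finite càdlàg process. We need only the resulting tightness: there are $\lambda$ and $j_0$ such that, for all $j\ge j_0$,

$$\mathbb P\Big(W_j:=[\tau-2^{-j},\tau+2^{-j}]\subset[0,1]\ \text{ and }\ \inf_{W_j}f\ge M-\lambda2^{-j/\alpha}\Big)\ge0.99.\tag{S1}$$

## S2 Postponed Proofs

### S2.1 Proof of Proposition 1

It suffices to treat $\lambda=1$. Indeed, let $h'$ be the smallest power of two that is at least $\min(1,\lambda^\alpha h)$. Then $N(h,\lambda)\le(2\lambda^\alpha)^dN(h',1)$.

Rescale so that the domain is $[0,1/h]^d$ and the cubes have side one. Write $Q_z$ for the cube with center $z$, and fix $k$. We will add bumps at $k$ near-optimal cubes and show that the modified function almost determines those cubes.

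**A bump made of neurons.** Put $n_0=6dk$ and $A=1/(2dk)$. Choose unit vectors $w_1,\dots,w_{n_0}$, any $d$ of which are linearly independent. By compactness, there is $\theta>0$ such that every unit vector $e$ satisfies $|w_l\cdot e|\le\theta$ for at most $d-1$ indices $l$.

Set $w_{-l}=-w_l$. For $l=\pm1,\dots,\pm n_0$, let $G_l(z)$ consist of the neurons with

$$a\in[A,A+A/n_0],\quad H=\{x:w\cdot(x-z)\ge-b\},\quad|w-w_l|\le\theta/2,\quad b\in[\sqrt d,\sqrt d+1].$$

Its measure is positive and does not depend on $z$. Given one neuron from each $G_l(z)$, put $g_z=\sum_la_l(\mathbf 1_{H_l}-\frac12)$.

All these half-spaces contain $Q_z$, so $g_z\ge n_0A=3$ on $Q_z$. Now let $|x-z|\ge R:=4(\sqrt d+1)/\theta$. For all but $d-1$ of the pairs $\{l,-l\}$, exactly one of the two half-spaces contains $x$. Hence

$$|g_z(x)|\le A/2+2A(d-1)\le1/k.$$

**Identifying the bumps.** Call a tuple of centers $(z_1,\dots,z_k)$ *separated* if its points are more than $4R$ apart. Call a separated tuple *prominent* for a function if some strict superlevel set of that function, within the domain, meets every $Q_{z_i}$ and lies in $\bigcup_iB(z_i,R)$.

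Suppose that a separated tuple consists of $1$-near-optimal cubes for $f$. The function $f+\sum_ig_{z_i}$ exceeds $M+1$ somewhere in every $Q_{z_i}$, and is at most $M+1$ outside the balls. So the tuple is prominent for this function.

Any function has only $O(1)$ prominent tuples. To see this, take two of them, $z$ and $z'$, with $z'$ witnessed by the higher level. Each $z'_i$ is within $2R$ of some $z_j$, and separation makes this correspondence a bijection. Thus all prominent tuples agree up to a permutation and displacements of at most $2R$.

**Counting.** Let $Z$ be the number of separated tuples of $1$-near-optimal cubes, so that $N(h,1)^k\lesssim1+Z$. Let $Z'$ count the ways to choose a separated tuple and distinct neurons of $\Pi$, one from each $G_l(z_i)$, such that all $k$ cubes are $1$-near-optimal after these neurons are deleted. The Mecke formula gives $\mathbb EZ'=c_k\,\mathbb EZ$ with $c_k>0$.

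Every tuple counted by $Z'$ is prominent for $f$. Therefore $Z'\lesssim V^{2n_0k}$, where $V=\max_{z,l}|\Pi\cap G_l(z)|$. This is a maximum of $O(h^{-d})$ Poisson variables with bounded means, so $\mathbb EV^{2n_0k}\lesssim\log^{2n_0k}(e/h)$. ∎

### S2.2 Proof of Theorem 1(a)

Fix $0<\eta\le1/(d^2+d)$, and assume that $n$ is large. Let $m$ be the largest power of two with $m^{1+(d+1)\eta}\le n$. Let $s$ be the largest power of two not exceeding $m^{-\eta}$. Put

$$h_j=s^j,\qquad u_j=h_j^{1/\alpha},\qquad y=s^{1/\alpha},\qquad\ell=\log^2m,\qquad\sigma=m^{-K}.$$

Choose a constant $J\ge2$ with $\ell u_J\le n^{-p}$. The integer constant $K\ge\kappa$ is chosen below.

A *level-$j$ cube* is a dyadic cube in $\mathcal X$ of side $h_j$. A neuron has *generation* $1$ if $|a|>u_2$, and generation $j\ge2$ if $u_{j+1}<|a|\le u_j$.

**Probing a cube.** Given a level-$j$ cube $Q$, rescale lengths by $h_j$ and values by $u_j$, so that $Q=[0,1]^d$. In these coordinates let $Q^+=[1-d,d]^d$.

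Fix $2d-1$ points of $[0,1]^{d-1}$, any $d$ of which are affinely independent. For each coordinate axis, take the $2d-1$ segments across $Q^+$ that are parallel to that axis and have these points as their remaining coordinates. These segments are the *probes*.

A hyperplane cutting $Q$ has a largest normal coordinate, which we call its *main axis*. It is a graph with slopes at most one over the other coordinates, so it crosses all probes parallel to its main axis. Almost surely, no hyperplane of $\Pi$ contains a dyadic point of a probe.

On each probe, do the following.

1. Query the grid of spacing $1/m$.
2. Call an interval *live* if the increment of $f$ over it is at least $m^{-1/\alpha}$ in absolute value. Bisect live grid intervals, and recursively their live halves, down to length $\sigma$.
3. *Report* each interval of length $\sigma$ so reached whose increment is at least $y/2$ in absolute value.

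For every choice of $d$ parallel probes and one reported interval on each, the hyperplane through the midpoints is a *candidate* of $Q$.

A neuron cutting $Q$ is *found* if its crossing lies in a reported interval on at least $d$ probes parallel to its main axis. In that case $\partial H\cap Q$ lies within distance $C\sigma$ of a candidate. This distance bound also holds in the original coordinates.

Let $\mathrm{Miss}(Q)$ be the event that some generation-$j$ neuron cutting $Q$ is not found. This event is defined whether or not the algorithm visits $Q$.

**The algorithm.** All level-$1$ cubes are active. For $j=1,\dots,J-1$:

1. Probe every active level-$j$ cube.
2. Divide each level-$(j+1)$ subcube $Q'$ of an active cube into cells, using the candidates of all its ancestors. Query the center of a largest inscribed ball in every full-dimensional cell. Let $v(Q')$ be the largest value obtained.
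3. Activate the subcubes with $v(Q')\ge\max v-\ell u_{j+1}$.

Return the best point from the last execution of step 2. If the budget $n$ runs out first, return $0$.

**A regular event.** For a level-$j$ cube $Q$, let $\Pi_Q$ consist of the neurons with $|a|\le u_j$ that cut $Q^+$, and let $f_Q$ be their contribution to (4). The *regions* of $Q$ are the nonempty subsets of $Q$ given by the membership patterns of the neurons with $|a|>u_j$. The function $f-f_Q$ is constant on each region.

Let $\mathcal R$ be the event that the following hold for all $j\le J$ and all level-$j$ cubes $Q$.

- **(R1)** We have $\operatorname{osc}_{\mathbb R^d}f_Q\le\ell u_j$, and at most $\ell$ neurons with $|a|>u_j$ cut $Q^+$.
- **(R2)** In rescaled coordinates, the neurons with $|a|\le y':=y/(2\ell)$ contribute oscillation at most $y/2$ on each grid interval of each probe.
- **(R3)** Each probe has at most $Cm$ live intervals of each dyadic length in $[\sigma,1/m]$, and at most $C/s$ reported intervals.
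- **(R4)** We have $N(h_j,2\ell)\le s^{-d}$.
- **(R5)** Each region of $Q$ contains an open ball of radius $m^{-K_1}$, in the original coordinates.

**Lemma S4.** *For a suitable constant $K_1$ independent of $K$, we have $\mathbb P(\mathcal R^c)\lesssim m^{-\kappa}$.*

*Proof.* There are only polynomially many cubes and intervals. Conditions (R1) and (R2) follow from Lemma S1 and Poisson tail bounds.

By (3), an increment over length $r$ exceeds $t$ in absolute value with probability $\lesssim rt^{-\alpha}$. Increments over disjoint intervals of a probe are independent, so Chernoff's bound gives (R3). Condition (R4) follows from Proposition 1 with large $k$ and Markov's inequality.

For (R5), describe the closure of a region by inequalities $w_i\cdot x\ge b_i$ with unit normals, coming from the faces of $Q$ and the large neurons cutting $Q$. Maximize $r$ subject to $w_i\cdot x-r\ge b_i$. The optimum is nonnegative and is attained where $d+1$ linearly independent constraints are tight.

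If two of these constraints are opposite faces, then $r=h_j/2$. Otherwise the faces among them have distinct axes, and Cramer's rule gives

$$r\gtrsim\big|\det[(w_i,b_i)]_{i=1}^{d+1}\big|.$$

The vectors $(w_i,b_i)$ of those faces have Gram determinant at least one. For a half-space drawn from $\mu$ conditioned to cut $\mathcal X$, the vector $(w,b)$ has norm at least one, and its direction has bounded density on $\mathbb S^d$. It therefore lies within $t$ of a given proper subspace with probability $\lesssim t$. Adding these vectors one at a time shows that the determinant is below $t^{d+1}$ with probability $\lesssim t$.

The number of faces and the expected number of neurons with $|a|>u_J$ cutting $\mathcal X$ are polynomial in $m$. By the Mecke formula, some such determinant is below $t^{d+1}$ with probability $\lesssim m^Ct$. Take $t=m^{-C-\kappa}$. ∎

The next lemma produces the exponent $\kappa$.

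**Lemma S5.** *Let $Q$ have level $j<J$. Let $\mathcal F_Q$ be trivial if $j=1$, and generated by $\Pi\setminus\Pi_Q$ otherwise. Then*

$$\mathbb P\big(\mathrm{Miss}(Q)\cap\mathcal R\mid\mathcal F_Q\big)\lesssim m^{-\kappa+(\kappa+3)\eta}.$$

*Proof.* Use rescaled coordinates. Given $\mathcal F_Q$, the neurons cutting $Q^+$ consist of a fixed finite set and a Poisson process of intensity at most $\Lambda$. The Poisson part contains all those of generation $j$. By (R1), we may assume that the fixed set has at most $\ell$ elements.

Consider a generation-$j$ neuron $(a,H)$ cutting $Q$, so that $|a|>y$. Call an interval *crowded* if another neuron of weight exceeding $y'$ in absolute value crosses it. By (R2), an uncrowded dyadic interval of length at most $1/m$ that contains the crossing of $H$ has increment larger than $y/2\ge m^{-1/\alpha}$ in absolute value. So a probe reports the crossing whenever its grid interval is uncrowded.

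Suppose that $\mathcal R$ holds and the neuron is not found. Then at least $d$ of the $2d-1$ probes parallel to its main axis fail to report it. Hence one of the following occurs.

- **(A)** On $d$ of these probes its grid interval is crowded, and on some probe one of the $O(\log m)$ dyadic intervals containing its crossing is not live.
- **(B)** On one of these probes its interval of length $\sigma$ is crowded.

We bound the expected number of such neurons by the Mecke formula. Thus we fix all other neurons and integrate over $(a,H)$. Let $V$ be the number of other neurons that cut $Q^+$ and have weight exceeding $y'$ in absolute value. Then

$$\mathbb E(1+V)^d\lesssim(\ell+y'^{-\alpha})^d\lesssim m^{(d+1)\eta}.$$

For a given main axis, the crossing heights on $d$ parallel probes are an invertible linear function of the slopes and intercept of $\partial H$. They therefore have bounded joint density under $\mu$. Each probe has at most $V$ crowded intervals of a given length. So the half-spaces satisfying the first condition in (A) have measure $\lesssim(V/m)^d$, and those satisfying (B) have measure $\lesssim V\sigma$.

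With $H$ also fixed, every increment in the second condition of (A) equals $\pm a$ plus a constant. That condition confines $a$ to a set of length $\lesssim m^{-1/\alpha}\log m$, on which the intensity is at most $y^{-1-\alpha}$. The expected number of neurons satisfying (A) or (B) is therefore

$$\lesssim\mathbb EV^d\,m^{-d-1/\alpha}\,y^{-1-\alpha}\log m+\mathbb EV\,\sigma y^{-\alpha}\lesssim m^{-\kappa+(\kappa+3)\eta}.\qquad∎$$

**Restricting to near-optimal cubes.** A union bound over all cubes would lose the exponent, and near-optimality biases the law of $f$ on a cube. We handle both issues by removing $f_Q$.

For a cube $Q$ of level $j\ge2$, let $A_Q\in\mathcal F_Q$ be the event that $Q$ is $3\ell$-near-optimal for $f-f_Q$. On $\mathcal R$, every cube that is $2\ell$-near-optimal for $f$ satisfies $A_Q$. Conversely, $f_Q$ is independent of $A_Q$ and has oscillation at most $\ell u_j$ with probability at least $1/2$. Hence

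$$\sum_{Q\text{ of level }j}\mathbb P(A_Q)\le2\,\mathbb EN(h_j,4\ell)\lesssim s^{-d}.$$

At level $1$ there are only $s^{-d}$ cubes.

Let $\mathcal G$ be the event that $\mathcal R$ holds and that $\mathrm{Miss}(Q)$ fails for every level-$1$ cube and for every $2\ell$-near-optimal cube of level below $J$. Lemmas S4 and S5 give

$$\mathbb P(\mathcal G^c)\lesssim m^{-\kappa+(\kappa+d+3)\eta}.\tag{S2}$$

**Correctness on $\mathcal G$.** We show by induction that at each level some active cube has supremum $M$, and that all active cubes of level $j\ge2$ are $2\ell$-near-optimal. This holds at level $1$. Assume it through level $j$, and consider a subcube $Q'$ in step 2.

Every neuron with $|a|>u_{j+1}$ that cuts $Q'$ also cuts the ancestor whose level is the neuron's generation, and it was found there. So its hyperplane, within $Q'$, lies within $C\sigma$ of a candidate. By (R3), the ancestors have $O(s^{-d})$ candidates in total.

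Take any region of $Q'$. By (R5) and a volume estimate, it contains a ball $B(x,\rho)$ with $\rho=cm^{-K_1}s^d$ that meets no candidate. Let $x'$ be the queried center of the cell containing $x$. Both points are at distance at least $\rho$ from every candidate and on the same side of it, so the same holds along the segment $[x,x']$. Choose $K$ so that $C\sigma<\rho$. Then this segment crosses no neuron with $|a|>u_{j+1}$, and $x'$ belongs to the region.

Thus every region contains a query, and (R1) gives

$$\sup_{Q'}f-\ell u_{j+1}\le v(Q')\le\sup_{Q'}f.$$

Step 3 therefore keeps a cube with supremum $M$, and keeps only $2\ell$-near-optimal cubes. This completes the induction. The final regret is at most $\ell u_J\le n^{-p}$.

By (R4), each level has at most $s^{-d}$ active cubes. Each costs $O(m\log m)$ queries in step 1 and $O(s^{-d-d^2})=O(m)$ queries in step 2. The total is at most $m^{1+(d+1)\eta}\le n$, so the budget is respected on $\mathcal G$.

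All queries are within $O(s)$ of $\mathcal X$, and $Q^+=Q$ when $d=1$. Taking $\eta$ small in (S2) proves the claim. ∎

### S2.3 Proof of Theorem 1(b)

By conditioning on its seed, we may assume that the algorithm is deterministic. We count its output as an extra query. Let $m=\lceil C'n\log n\rceil$, with $C'$ a large constant.

Write $x=(x',x_d)$. For $v=(v_0,v')\in\mathbb R\times\mathbb R^{d-1}$, put $H_v=\{x:x_d\ge v_0+v'\cdot x'\}$. In these coordinates, $\mu$ has a density $\varphi$ that is bounded above and below on compact sets. Let $\mathcal S$ be the set of neurons $(a,H_v)\in\Pi$ with

$$m^{-1/\alpha}\le a\le2m^{-1/\alpha},\qquad v\in[\tfrac14,\tfrac12]\times[0,1]^{d-1}.$$

Its size is Poisson with mean $c_1m$.

For large constants $B\ge2$ and $C$, let $E$ be the event that:

1. no neuron with $|a|>1$ cuts $\mathcal X$;
2. $\operatorname{osc}_{\mathcal X}f\le B-1$;
3. $|\mathcal S|\ge c_1m/2$;
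4. every hyperplane in $v$-space is within $2\sqrt d/m$ of at most $C\log m$ elements of $\mathcal S$.

Then $\mathbb P(E)\gtrsim1$. Indeed, condition 1 has constant probability and is independent of the smaller neurons. Given it, condition 2 has probability at least $1/2$ by Lemma S1. Conditions 3 and 4 hold with probability tending to one. For condition 4, each relevant slab in the parameter box is contained in one of $m^{O(1)}$ fixed slabs of width $O(1/m)$, whose counts are Poisson with bounded means.

**Splitting a neuron.** Take $\xi=(a,H_v)\in\mathcal S$, $A\in[B,2B]$ and $z\in[1/m,2/m]^d$. Replace $\xi$ by the two neurons

$$\xi_1=(a+A,H_v),\qquad\xi_2=(-A,H_{v+z}).$$

Neither half-space contains $0$, so the new function is $\tilde f=f+A(\mathbf 1_{H_v}-\mathbf 1_{H_{v+z}})$.

If $\tilde f(x)\ne f(x)$, then $v$ is within $2\sqrt d/m$ of the hyperplane $\{v:v_0+v'\cdot x'=x_d\}$. Call $\xi$ *unseen* if it is farther than this from the hyperplanes of all $n+1$ queries made on $f$. On $E$, the number of unseen neurons is at least

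$$c_1m/2-C(n+1)\log m\ge c_1m/4.$$

Splitting an unseen neuron changes neither the run of the algorithm nor the value at its output. However, $\tilde f=f+A$ at the points $(0,t)\in\mathcal X$ with $v_0<t<v_0+z_0$. By condition 2, the regret on $\tilde f$ is at least one.

**The probability of a split configuration.** Let $F(\xi,\Pi)$ indicate that $\Pi\in E$ and that $\xi\in\mathcal S$ is unseen. A configuration obtained by splitting such a neuron has exactly two neurons with $|a|>1$ cutting $\mathcal X$. It therefore arises from only one split. So the failure probability is at least the expected number of pairs $(\xi_1,\xi_2)$ in $\Pi$ that arise in this way.

Apply the Mecke formula and change variables from $(\xi_1,\xi_2)$ to $(a,v,A,z)$, with Jacobian one. This gives

$$\mathbb P\big(M-f(\hat x)\ge1\big)\ge\int\Lambda(d\xi)\,\mathbb EF(\xi,\Pi\cup\{\xi\})\int_B^{2B}\!\!\int_{[1/m,2/m]^d}\frac{a^{1+\alpha}\varphi(v+z)}{(A(a+A))^{1+\alpha}}\,dz\,dA.$$

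The inner double integral is $\gtrsim m^{-1-1/\alpha-d}$. By the Mecke formula again, the remaining integral equals $\mathbb E\sum_{\xi\in\Pi}F(\xi,\Pi)\gtrsim m$. The product is $\gtrsim m^{-\kappa}$, which proves (b). The final assertion of the theorem follows from (b) and from (a) with $p=\kappa$. ∎

### S2.4 Proof of Theorem 2

**Upper bound.** Put $m=C(L/\delta)^{\alpha/(1+\alpha)}$, with $C$ large, and $\zeta=m^{-2-1/\alpha}$. Query $f(1)$ and make $[0,1]$ active.

At each dyadic level, let $\hat M$ be the best value known at the start of that level. Discard every active interval $I$ for which the posterior probability of $\sup_If>\hat M+\varepsilon$ is at most $\zeta$. Then bisect the remaining intervals and activate their halves. When no interval is active, return the best point. We impose a budget at the end.

A discard is *wrong* if in fact $\sup_If>\hat M+\varepsilon$. If the algorithm terminates with no wrong discard, its regret is at most $\varepsilon$.

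For a dyadic interval $I$ of length $h=2^{-j}$, let $Y_I$ be the absolute value of its increment. Let $D_I$ be the maximum of $f$ on the full grid of spacing $h$, minus the higher endpoint value of $I$. Call $I$ *critical* if

$$q\big(h,Y_I,\max(\varepsilon,D_I)\big)>\zeta,$$

and let $T$ count the critical intervals at all levels. Until a wrong discard occurs, $\hat M+\varepsilon$ is at least the grid maximum, so every bisected interval is critical.

We claim that $\mathbb ET\lesssim mL$. The levels with $2^j\le m$ contain at most $2m$ intervals. At the other levels, classify the intervals by powers of two $x,y\ge1$ with

$$1+\max(\varepsilon,D_I)h^{-1/\alpha}\in[x,2x),\qquad1+Y_Ih^{-1/\alpha}\in[y,2y).$$

The second condition has probability $\lesssim y^{-\alpha}$. The grid walks leaving the two ends of $I$ are independent of each other and of the increment. In units of $h^{1/\alpha}$, one must stay below $2x$ and the other below $2x+2y$. By Lemma S3, the expected size of the class at level $j$ is

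$$\lesssim y^{-\alpha}\sum_{i=0}^{2^j-1}\frac{x^{\alpha/2}(x+y)^{\alpha/2}}{\sqrt{(i+1)(2^j-i)}}\lesssim y^{-\alpha}x^{\alpha/2}(x+y)^{\alpha/2}.$$

The class is empty unless $2^j\le(2x/\varepsilon)^\alpha$. So it occurs at $\lesssim L+\log_+(x^\alpha/m)$ of the levels with $2^j>m$. We now sum over the classes that can contain critical intervals, using Lemma S2.

- If $y\le x$, criticality requires $x^{-\alpha}(y/x)^{1+\alpha}\gtrsim\zeta$, that is, $(x/y)^\alpha\lesssim m\,y^{-\alpha^2/(1+2\alpha)}$. In particular $x^\alpha/m\lesssim y^\alpha$. These classes contribute $\lesssim\sum_ym\,y^{-\alpha^2/(1+2\alpha)}(L+\log y)\lesssim mL$.
- If $y>x$, criticality requires $x^\alpha\lesssim1/\zeta$, which leaves $O(\log m)$ values of $x$. Since $\sum_{y>x}(x/y)^{\alpha/2}\lesssim1$, these classes contribute $\lesssim(L+\log m)\log m\lesssim mL$.

Thus $\mathbb ET\le C_2mL$, with $C_2$ independent of $C$.

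Order the discards by level and then from left to right. Given the observations, wrongness of different discards concerns disjoint, independent bridges. Hence, for each dyadic $I$,

$$\mathbb P(I\text{ is the first wrong discard})\le\zeta\,\mathbb P(I\text{ is discarded and no earlier discard is wrong}).$$

An interval in the event on the right is the root or a child of a critical interval. So a wrong discard occurs with probability at most $\zeta(1+2\mathbb ET)\lesssim Lm^{-1-1/\alpha}$. This is at most $\delta/2$ for large $C$.

Finally, abort if more than $B=\lceil2C_2mL/\delta\rceil$ bisections are needed. By Markov's inequality for $T$, this adds at most $\delta/2$ to the failure probability. The expected number of queries is at most $1+\mathbb ET+B\delta/2\lesssim mL$.

**Lower bound.** Consider an algorithm with failure probability at most $\delta$ and expected cost $\bar n$. Given $f(1)$, the values outside $[0,1]$ can be simulated independently. At the cost of one query, we may therefore assume that it queries $1$ and stays in $[0,1]$.

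Let $J=\lfloor cL\rfloor$ and $\rho=2^{-J-1}$. Take $c$ small enough that $\varepsilon\le2^{-J/\alpha}$ and $\varepsilon\rho^{-1-1/\alpha}\lesssim\sqrt\varepsilon$. After the algorithm stops, also query $\hat x$ and those points $\hat x+2^{-j}$, $1\le j\le J+2$, that lie in $[0,1]$. Keep the output unchanged.

First, with probability $1-O(\sqrt\varepsilon)$, every $\varepsilon$-optimal point is within $\rho$ of $\tau$. Otherwise, some interval of the grid of spacing $\rho/4$ has suprema to its left and to its right that differ by at most $\varepsilon$. This difference is the increment over that interval plus an independent variable, so its density is $\lesssim\rho^{-1/\alpha}$. A union bound over the intervals proves the assertion.

Call $j\in[j_0,J]$ *good* if the event in (S1) holds. For small $\varepsilon_0$, Markov's inequality and a union bound show that the following hold together with probability at least $0.6$:

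- the algorithm succeeds, and $|\hat x-\tau|\le\rho$;
- at least $J/4$ indices are good;
- the total number of queries is at most $n':=20\bar n+J+4$.

Work on this event. For good $j$, the interval $I_j=\hat x+[2^{-j-2},2^{-j-1}]$ lies in $W_j$, and its endpoints have been queried. Suppose that the queries divide it into $m_j$ gaps. All their endpoint values lie below $f(\hat x)+\varepsilon$, by at most $O(2^{-j/\alpha})$.

By Lemma S2, such a gap of length $h$ exceeds the level $f(\hat x)+\varepsilon$ with posterior probability $\gtrsim(2^jh)^{2+1/\alpha}$. By convexity, the gaps of $I_j$ contribute $\gtrsim m_j^{-1-1/\alpha}$ in total. The $I_j$ have disjoint interiors, so $\sum_jm_j\le n'$. A second use of convexity shows that the posterior exceedance probabilities of all gaps sum to at least

$$S:=c'J\,(J/n')^{1+1/\alpha}.$$

The event that this sum is at least $S$ depends only on the observations and the seed, and it has probability at least $0.6$. Given the observations, the gaps are independent, and any exceedance is a failure. Therefore

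$$\delta\ge0.6\,(1-e^{-S}).$$

Since $\delta\le1/4$, this implies $S\le3\delta$, and so $n'\gtrsim J(J/\delta)^{\alpha/(1+\alpha)}$. For small $\varepsilon_0$, the term $J+4$ in $n'$ can be absorbed. Hence $\bar n\gtrsim L(L/\delta)^{\alpha/(1+\alpha)}$. ∎
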